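# Sharp Convergence Rates for Relaxed Barrier Stochastic Gradient Descent with Inconsistent Affine Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast relaxed barrier stochastic gradient descent can converge when its constraints are not assumed to be consistent. We consider strongly convex finite sums of smooth convex functions and uniformly sampled affine inequalities. With suitable parameters, the iterates converge almost surely to the best point of least constraint violation, and the root mean square error is $O((\log k/k)^{1/4})$. A planar example with four constraints and exact objective gradients shows that this rate is optimal, logarithm included, among all predetermined rules with step sizes at most $1/(2L)$, where $L$ is the smoothness constant of the objective. Under the same step size bound, even feedback rules that know the solution cannot improve the exponent $1/4$. If the barrier weight is tuned separately from the relaxation parameter, the optimal rate of such predetermined rules becomes $(\log k/k)^{1/3}$.

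## I. Introduction

Sampling one constraint per iteration makes stochastic gradient descent (SGD) applicable to problems with very many constraints. Dimitrieski, Cao and Ebenbauer [1] combine this idea with a relaxed logarithmic barrier function [2], [3]. They prove almost sure convergence to the minimizer of a barrier problem whose parameter stays positive. They name weaker assumptions, explicit rates, feedback-based parameter rules and post-processing as possible improvements. Related sampled penalty methods are known to attain objective errors of order $1/k$, up to logarithms [4], [5]. These works, like the recent ones on randomized feasibility steps [6] and adaptive constraint sampling [7], assume a feasible problem.

Feasibility is hard to verify when the constraints are only sampled, and one faulty constraint can destroy it. A relaxed barrier is finite everywhere, so the algorithm of [1] still runs in this case. The natural target is then the best point among those of least squared violation [8]. Deterministic augmented Lagrangian methods for this target are analyzed in [9], [10]. The closest work on gradient iterations concerns iterative regularization, in deterministic [11], incremental [12] and stochastic [13] form. It provides convergence results and upper bounds, but we are not aware of matching lower bounds, or of any rate for the algorithm of [1] with inconsistent constraints.

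The difficulty is that the gradient variance at the solution grows like $\delta^{-2}$ as the barrier parameter $\delta$ decreases. The usual squared distance analysis balances $1/(k\delta^2)$ against the squared bias. This leads to the error exponent $1/6$ for the barrier and $1/4$ for a quadratic penalty.

The contribution of this paper is to identify the exact rates for smooth strongly convex problems with arbitrary affine constraints. We prove error bounds of order $(\log k/k)^{1/4}$ for the algorithm of [1] and $(\log k/k)^{1/3}$ for the quadratic penalty. We then give one planar problem on which no predetermined rule with step sizes at most $1/(2L)$ does better. For the algorithm of [1], this remains true after iterate averaging and an exact final projection, and feedback can gain at most the logarithm.

The upper bound adapts a convex function from many-body scattering theory [14], [15]. A related construction is used for reflected processes in [16]. The lower bound uses a grouping argument for random sums from [17].

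Section II states the results and proves the upper bounds. Section III analyzes the planar problem, and Section IV concludes. Auxiliary estimates are proved in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $z_+:=\max(z,0)$, and $\overline{1:m}:=\{1,\dots,m\}$. For a random vector $Y$, we put $\|Y\|_p:=(\mathbb E\|Y\|^p)^{1/p}$. The expectation conditioned on the history before the draws of iteration $k$ is $\mathbb E_k$. Positive constants $c,C$ may change between occurrences. Rates are expressed through the decreasing sequence
$$\Lambda_k:=\frac{\log(k+3)}{k+3}.$$

## II. Problem Statement and Main Results

We study the problem
$$\min\ f(x):=\frac1n\sum_{i=1}^n f_i(x)\quad\text{s.t.}\quad g_j(x)\le0,\quad j\in\overline{1:m}.\tag{1}$$

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex with $\mu>0$.

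**Assumption 2.** The constraints are affine, $g_j(x)=a_j^\top x+b_j$.

Unlike in [1], the feasible set may have empty interior or be empty. We write $\alpha:=\max(1,\max_j\|a_j\|)$.

**Definition 1.** Let $\phi(x):=\frac1{2m}\sum_j g_j(x)_+^2$ and $S:=\operatorname{argmin}\phi$. The *least violation solution* of (1) is $x^\dagger:=\operatorname{argmin}_{x\in S}f(x)$.

By Lemma 1 below, $x^\dagger$ exists and is unique. It is the minimizer of (1) whenever (1) is feasible. We denote the projection onto $S$ by $\Pi$ and put $D(x):=\|x-\Pi x\|$.

The barrier and the algorithm of [1] are
$$B(z,\delta):=\begin{cases}-\delta\log(-z),&z<-\delta,\\ \frac12\Big(\frac{(z+2\delta)^2}{\delta}-\delta\Big)-\delta\log\delta,&z\ge-\delta,\end{cases}$$
$$X_{k+1}=X_k-\gamma_k\big(\nabla f_{i_k}(X_k)+\nabla B(g_{j_k}(X_k),\delta_k)\big),\qquad X_0=x_0.\tag{2}$$

**Assumption 3.** The indices $i_k\in\overline{1:n}$ and $j_k\in\overline{1:m}$ are uniformly distributed, independent of each other and independent of the past.

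Define $\psi(z,\delta):=\delta\,\partial_zB(z,\delta)$, that is,
$$\psi(z,\delta)=\begin{cases}\delta^2/|z|,&z<-\delta,\\ z+2\delta,&z\ge-\delta,\end{cases}$$
and $\psi(z,0):=z_+$. Then $z_+\le\psi(z,\delta)\le z_++2\delta$. Algorithm (2) is the case $\psi_k=\psi(\cdot,\delta_k)$, $\omega_k=\gamma_k/\delta_k$ of
$$X_{k+1}=X_k-\gamma_k\nabla f_{i_k}(X_k)-\omega_k\psi_k(g_{j_k}(X_k))\,a_{j_k}.\tag{3}$$
We call $\psi_k$ *admissible* if it is nondecreasing and $1$-Lipschitz with $\psi_k(z)\ge z_+$. Iteration (3) with admissible $\psi_k$ covers relaxed barriers with a freely chosen weight, as well as the quadratic penalty.

**Theorem 1.** *Let Assumptions 1–3 hold, let $x_0\in\mathbb R^d$, and let $\gamma_k=1/(\mu(k+3))$.*

*a) Algorithm (2) with $\delta_k=\Lambda_k^{1/2}$ satisfies $\mathbb E\|X_k-x^\dagger\|^2\le C\Lambda_k^{1/2}$.*

*b) Iteration (3) with $\psi_k(z)=z_+$ and $\omega_k=\gamma_k\Lambda_k^{-1/3}$ satisfies $\mathbb E\|X_k-x^\dagger\|^2\le C\Lambda_k^{2/3}$.*

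*In both cases $X_k\to x^\dagger$ almost surely. The constant $C$ depends on the problem and on $x_0$.*

The rule in a) satisfies the three summability conditions of [1], with limiting barrier parameter zero. It requires no knowledge of the constraints. For comparison, if (1) is known to be feasible, a routine argument gives mean square error $O(1/k)$ for a different choice of $\delta_k$ (Appendix 5).

For the lower bounds, let $x=(u,v)\in\mathbb R^2$, $n=1$, $m=4$ and
$$\begin{gathered}f(x)=\tfrac12(u-1)^2+\tfrac\mu2v^2,\qquad\mu=10^{-4},\qquad x_0=(1,1),\\ g_1=1+u,\quad g_2=1-u,\quad g_3=u-v,\quad g_4=-u-v.\end{gathered}\tag{4}$$
Here $L=1$, $S=\{0\}\times[0,\infty)$ and $x^\dagger=0$. We write $X_k=(u_k,v_k)$.

**Theorem 2.** *Consider (4) under Assumption 3. There is an absolute constant $c>0$ such that the following holds for every $K\ge0$ and all deterministic parameters with $0\le\gamma_k\le1/2$.*

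*a) For algorithm (2) with arbitrary $\delta_k>0$,*
$$\mathbb E\|X_K-x^\dagger\|\ge\mathbb Ev_K\ge c\Lambda_K^{1/4}.$$
*The same error bound holds for every convex combination of $X_0,\dots,X_K$ with deterministic weights, and for its projection onto $S$.*

*b) For iteration (3) with arbitrary $\omega_k\ge0$ and admissible $\psi_k$,*
$$\mathbb E\|X_K-x^\dagger\|\ge c\Lambda_K^{1/3}.$$

Thus both rates in Theorem 1 are sharp. The parameters in Theorem 2 may depend on $K$ and on the problem. They need not be monotone, and $\gamma_k/\delta_k$ may be arbitrarily large. The next result also allows feedback.

**Theorem 3.** *Apply (2) to (4) under Assumption 3. Let $\gamma_k\in[0,1/2]$ and $\delta_k>0$ be chosen before $j_k$ is drawn, by any rule that may use the whole past and the problem data. Then, with an absolute constant $C$, for all $K\ge0$ and $\varepsilon>0$,*
$$\mathbb P\Big(\min_{k\le K}\|X_k-x^\dagger\|\le\varepsilon\Big)\le C(K+1)\varepsilon^4.$$

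The proof of Theorem 1 rests on three lemmas. The first collects standard facts (Appendix 1).

**Lemma 1.** *There is $r\in\mathbb R^m$, $r\ge0$, such that $S=\{x:g_j(x)\le r_j\ \forall j\}\ne\emptyset$ and $g_j(x)_+=r_j$ on $S$. Moreover, $\nabla\phi(x)^\top(x-\Pi x)\ge cD(x)^2$ for all $x$.*

The second provides a substitute for $\frac12\|x\|^2$ that does not change under small steps along the normal of a nearly tight constraint (Appendix 2).

**Lemma 2.** *There are $\mathcal C^2$ functions $V_\varepsilon:\mathbb R^d\to\mathbb R$, nondecreasing in $\varepsilon>0$, and a constant $C$ depending only on $a_1,\dots,a_m$, such that:*

*i) $0\le V_\varepsilon(x)-\frac12\|x\|^2\le C\varepsilon^2$, $\ \|\nabla V_\varepsilon(x)-x\|\le C\varepsilon$, and $\|\nabla^2V_\varepsilon(x)\|\le C$;*

*ii) $a_j^\top\nabla V_\varepsilon(x)\ge0$ if $a_j^\top x\ge-\varepsilon$, and $a_j^\top\nabla V_\varepsilon(x)\le0$ if $a_j^\top x\le\varepsilon$.*

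**Lemma 3** (see [18, Sec. 4]). *Let $p\ge2$, and let $Y,Z$ be bounded random vectors with $\mathbb E[Z\mid Y]=0$. Then $\|Y+Z\|_p^2\le\|Y\|_p^2+(p-1)\|Z\|_p^2$.*

*Proof of Theorem 1.* Translate so that $x^\dagger=0$. In case a), put $\eta_k=\Lambda_k^{1/4}$. In case b), put $\eta_k=\Lambda_k^{1/3}$ and $\delta_k=0$. Both cases are of the form (3) with $\psi_k=\psi(\cdot,\delta_k)$, and
$$\omega_k\log(k+3)=\frac{\eta_k^2}{\mu},\qquad\omega_k\eta_k^2\le\gamma_k\le\omega_k\eta_k,\qquad\omega_k\delta_k\le\gamma_k,\qquad\delta_k\le\eta_k^2.\tag{5}$$
In one-step estimates, $k$ is sufficiently large, $x=X_k$, and we drop the index $k$.

Once $\gamma L+\omega\alpha^2\le1$, each update is a gradient step on a convex function with $1$-Lipschitz gradient. It is therefore nonexpansive, and it moves the origin by at most $C$. Hence, surely,
$$\|X_k\|\le C(k+1).\tag{6}$$
We first show that $X_k$ is within $O(\eta_k)$ of $S$ with high probability. We then apply Lemma 2 at that scale.

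**Step 1:** The mean update is
$$\bar X:=\mathbb E_kX_{k+1}=x-\gamma\nabla f(x)-\omega\nabla\phi(x)+e,\qquad\|e\|\le2\alpha\omega\delta\le2\alpha\gamma.$$
It satisfies
$$\begin{aligned}\|\bar X\|&\le(1-\mu\gamma)\|x\|+C\gamma,\\ \|\bar X-\Pi x\|&\le(1-c\omega)D(x)+C\gamma(1+\|x\|),\\ \|X_{k+1}-\bar X\|&\le C\omega(1+D(x))+C\gamma\|x\|.\end{aligned}\tag{7}$$
The first line holds because $\gamma f+\omega\phi$ is $\mu\gamma$-strongly convex with $1$-Lipschitz gradient, and $\nabla\phi(0)=0$. The second follows from Lemma 1 and $\|\nabla\phi(x)\|\le\alpha^2D(x)$. The third uses $g_j(x)\le r_j+\alpha D(x)$.

Fix a large $K$ and put $p=5\log K$, $y_k=\|X_k\|_p^2$ and $z_k=\|D(X_k)\|_p^2$. The constants below do not depend on $K$. For $k\ge K^{1/5}$, (5) gives $p\omega\le C\eta^2$. Apply Lemma 3 with $Z=X_{k+1}-\bar X$, once with $Y=\bar X$ and once with $Y=\bar X-\Pi x$. Using (7) and $((1-t)a+b)^2\le(1-t)a^2+b^2/t$ for $t\in(0,1]$, we obtain
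$$y_{k+1}\le(1-\mu\gamma)y_k+C\gamma+R_k,\qquad z_{k+1}\le(1-c\omega)z_k+R_k,$$
where
$$R_k:=C\omega\eta^2(1+z_k)+C\frac{\gamma^2}{\omega}y_k\le C\gamma(1+z_k+\eta y_k).$$
Since $\gamma/\omega\le\eta\to0$, adding the two recursions gives
$$y_{k+1}+z_{k+1}\le\Big(1-\frac1{2(k+3)}\Big)(y_k+z_k)+\frac C{k+3}.$$
We start this at $k_1=\lceil K^{1/5}\rceil$ and use (6). For $K/2\le k\le K$, it follows that
$$y_k+z_k\le C+Ck_1^2(k_1/K)^{1/2}\le C.$$
On this range we thus have $R_k\le C\omega_k\eta_K^2$, because $\gamma^2/\omega\le\omega\eta^2$. The $\omega_k$ on this range sum to at least $cK^{1/4}$, so the recursion for $z_k$ yields $z_K\le C\eta_K^2$. By Markov's inequality, there is $C_1$ such that, for all large $K$,
$$\mathbb P\big(D(X_K)>C_1\eta_K\big)\le\exp(-p)=K^{-5}.\tag{8}$$

**Step 2:** Put $\varepsilon_k=(\alpha C_1+2)\eta_k$ and $V=V_{\varepsilon_k}$. Suppose that $D(x)\le C_1\eta$. For the sampled index $j$, let
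$$\kappa=\omega\psi(g_j(x),\delta),\qquad x'=x-\kappa a_j.$$
Then $0\le\kappa\le C\omega$, and hence $\alpha^2\kappa\le\eta$. We claim that
$$V(x')\le V(x)+C\gamma\eta(\|x\|+\eta).\tag{9}$$

If $g_j(x)<-\eta$, then $\kappa\le\omega\delta^2/\eta\le\gamma\eta$, and (9) follows from Lemma 2 i). Now let $g_j(x)\ge-\eta$. If $r_j=0$, then $g_j(0)\le0$, so $a_j^\top x\ge-\eta$. If $r_j>0$, then $g_j$ is constant on $S$, so $a_j^\top x=a_j^\top(x-\Pi x)\ge-\alpha C_1\eta$. In both situations $a_j^\top y\ge-\varepsilon_k$ for all $y$ between $x'$ and $x$. Lemma 2 ii) gives $V(x')\le V(x)$, which proves (9).

Since $0$ minimizes $f$ over the polyhedron $S$, there are multipliers with
$$\nabla f(0)=-\sum_l\lambda_la_l,\qquad\lambda_l\ge0,\qquad\lambda_l\,(g_l(0)-r_l)=0.\tag{10}$$
If $\lambda_l>0$, then $a_l^\top x=g_l(x)-r_l\le\alpha C_1\eta$, and so $a_l^\top x'\le\varepsilon_k$. By Lemma 2 ii), $\nabla V(x')^\top\nabla f(0)\ge0$. Together with $\|\nabla V(x')-x\|\le C\eta$, this gives
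$$\nabla V(x')^\top\nabla f(x)\ge\nabla V(x')^\top\big(\nabla f(x)-\nabla f(0)\big)\ge\mu\|x\|^2-C\eta\|x\|.$$
We have $X_{k+1}=x'-\gamma\nabla f_i(x)$, with $i$ independent of $j$. Taylor's formula, (9), Young's inequality and $\gamma\le C\eta^2$ now yield
$$\begin{aligned}\mathbb E_kV(X_{k+1})&\le V(x)-\mu\gamma\|x\|^2+C\gamma\eta(\|x\|+\eta)+C\gamma^2(1+\|x\|^2)\\&\le(1-\mu\gamma)V(x)+C\gamma\eta^2.\end{aligned}$$

**Step 3:** Let $U_k=V_{\varepsilon_k}(X_k)$. Since $\varepsilon_k$ decreases, Step 2 and (6) give
$$\mathbb E_kU_{k+1}\le(1-\mu\gamma_k)U_k+Q_k,\qquad Q_k:=C\gamma_k\eta_k^2+Ck^2\mathbf 1\{D(X_k)>C_1\eta_k\}.$$
By (8), $\mathbb EQ_k\le C\gamma_k\eta_k^2$. Therefore
$$(k+3)\,\mathbb EU_{k+1}\le(k+2)\,\mathbb EU_k+C\eta_k^2.$$
Summing and using $\sum_{l\le k}\eta_l^2\le C(k+3)\eta_k^2$, we obtain $\mathbb E\|X_k\|^2\le2\mathbb EU_k\le C\eta_k^2$.

Finally, $\sum_k\mathbb EQ_k<\infty$, so $U_k$ converges almost surely by the Robbins–Siegmund theorem (see [1, Lemma 1]). The limit is zero by Fatou's lemma. ∎

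## III. Analysis of the Planar Example

Consider one step of (3) on (4) from $x=(u,v)$, and let $\kappa_j:=\omega\psi_k(g_j(x))\ge0$. If $j$ is drawn, the new state $\hat x=(\hat u,\hat v)$ is
$$\hat u=u+\gamma(1-u)+(-1)^j\kappa_j,\qquad\hat v=(1-\mu\gamma)v+\Delta,\qquad\Delta:=\kappa_j\mathbf 1\{j\ge3\}.\tag{11}$$
In particular, $v_k>0$ for all $k$. The conflicting constraints $g_1,g_2$ make $u$ fluctuate. The constraints $g_3,g_4$ turn these fluctuations into increases of $v$, which only the objective can undo.

We measure the state by
$$q(x):=\max(7v,\,u+5v),\qquad\ell(x):=u+3v.$$
For $v\ge0$, we have $\max(u,\ell,7v)\le q\le7\|x\|$ and $(-u)_+\le q-\ell$. The next lemma is proved in Appendix 3.

**Lemma 4.** *Let $v>0$, $\gamma\in[0,1/2]$, $\omega\ge0$, and let $\psi_k$ be admissible. Then*
$$\mathbb E\Delta\ge\frac\omega4(|u|-v)_+,\qquad\mathbb Eq(\hat x)\ge(1-\gamma)q(x),\qquad\mathbb E\ell(\hat x)\ge\Big(1-\gamma-\frac\omega2\Big)\ell(x)+\gamma.$$
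*For algorithm (2), also $\mathbb E\Delta\ge\theta\gamma-\theta^2\omega v/2$ for every $\theta\in[0,1]$.*

*Proof of Theorem 2.* Let $s=4$ in case a) and $s=3$ in case b). Throughout, $\varepsilon$ is smaller than a suitable absolute constant. Steps 1–4 show that
$$\mathbb E\|X_K\|\le\varepsilon\quad\Longrightarrow\quad K\ge c\,\varepsilon^{-s}\log(1/\varepsilon).\tag{12}$$
The idea is that a small error forces a large sum of the $\omega_k$, and that each unit of this sum costs on average at least $c\,\varepsilon^{-2}\log(1/\varepsilon)$ iterations. We write $q_k=q(X_k)$ and $\ell_k=\ell(X_k)$.

**Step 1:** We first remove long steps. Suppose that $\gamma_k+\omega_k\ge1$ for some $k<K$, and take the last such $k$. If $j_k=2$, then
$$u_{k+1}-1\ge(1-\gamma_k)(u_k-1)+\omega_k(1-u_k)_+\ge0.$$
This event has probability $1/4$. Hence there is a history with $u_{k+1}\ge1$, conditioned on which $\mathbb E\|X_K\|\le4\varepsilon$. We restart the process there, which only shortens the horizon. After rescaling $\varepsilon$, it suffices to prove the conclusion of (12) under the hypotheses
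$$u_0\ge1,\qquad v_0>0,\qquad\gamma_k+\omega_k<1\ \ (k<K),\qquad\mathbb Eq_K\le\varepsilon.$$

**Step 2:** We have $q_0\ge1$, and $1-\gamma\ge4^{-\gamma}$ on $[0,1/2]$. Lemma 4 therefore forces $\sum_{k<K}\gamma_k\ge1$. Choose $k_0$ such that
$$1\le\sum_{k=k_0}^{K-1}\gamma_k\le\frac32,\qquad\text{and put}\quad\Omega:=\sum_{k=k_0}^{K-1}\omega_k.\tag{13}$$
For $k_0\le k\le K$, the process $q_k\prod_{l=k}^{K-1}(1-\gamma_l)$ is a nonnegative submartingale, and the product is at least $1/8$. Moreover, $\mathbb E\ell_k\ge0$ by Lemma 4 and induction from $\ell_0\geq1$. Thus
$$0\le\mathbb E\ell_k\le\mathbb Eq_k\le8\varepsilon,\qquad\mathbb E(-u_k)_+\le8\varepsilon,\qquad\mathbb Ev_k\le2\varepsilon.$$
With $R:=32\varepsilon$, the inequalities of Doob and Markov give
$$\mathbb P\Big(\max_{k_0\le k\le K}q_k>R\Big)\le\frac14,\qquad\max_{k_0\le k\le K}\mathbb P(u_k<-R)\le\frac14.\tag{14}$$

**Step 3:** We bound $\Omega$ from below. Summing the estimate for $\ell$ in Lemma 4 gives
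$$\varepsilon\ge\mathbb E\ell_K-\mathbb E\ell_{k_0}\ge1-8\varepsilon-4\varepsilon\Omega.$$
Hence $\Omega\ge1/(8\varepsilon)$.

For algorithm (2), more is true. From (11), (13) and $\mathbb Ev_k\le2\varepsilon$ we get
$$\sum_{k=k_0}^{K-1}\mathbb E\Delta_k\le\mathbb Ev_K+\mu\sum_{k=k_0}^{K-1}\gamma_k\mathbb Ev_k\le3\varepsilon.\tag{15}$$
By Lemma 4, the left side is at least $\theta-\theta^2\varepsilon\Omega$. The choice $\theta=6\varepsilon$ yields
$$\Omega\ge\frac1{12\varepsilon^2}.\tag{16}$$
In both cases, therefore, $\Omega\ge c\,\varepsilon^{2-s}$.

**Step 4:** Since $\omega_k<1$, the interval $[k_0,K)$ contains $M:=\lfloor\Omega/2\rfloor$ disjoint integer intervals $I$ with $\sum_{k\in I}\omega_k\ge1$. Put
$$\xi_k:=\mathbf 1\{j_k=2\}-\mathbf 1\{j_k=1\},\qquad\beta_k:=\omega_k\psi_k(1)\ge\omega_k.$$
If $q_k\le R$, then $u_k\le R\le1$, and (11) and admissibility give
$$u_{k+1}\ge u_k+\beta_k\xi_k-R\omega_k-\Delta_k.\tag{17}$$
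For $I=[t,t')$, define the independent events
$$A_I:=\Big\{u_t\ge-R,\ \max_{k_0\le k\le t}q_k\le R\Big\},\qquad H_I:=\Big\{\sum_{k\in I}\beta_k\xi_k\ge5R\sum_{k\in I}\beta_k\Big\}.$$
By (14), $\mathbb P(A_I)\ge1/2$.

Suppose that $A_I$ holds and that $q_k\le R$ up to time $t'$. Then $v_k\le R/7$ there, so $\sum_I\Delta_k\le R$ by (11) and (13). Summing (17) gives
$$\sum_I\beta_k\xi_k\le3R+R\sum_I\omega_k\le4R\sum_I\beta_k,$$
so $H_I$ fails. On $A_I\cap H_I$, the first time after $k_0$ with $q_k>R$ must therefore lie in $(t,t']$. These events are thus disjoint, and
$$\sum_I\mathbb P(H_I)\le2.\tag{18}$$

To bound $\mathbb P(H_I)$ from below, let $N:=\lfloor1/(100R^2)\rfloor$. As in [17], split $I$ into $\lceil|I|/N\rceil$ groups $G$ of at most $N$ indices. The sum $Z=\sum_G\beta_k\xi_k$ is symmetric, with $\mathbb EZ^2=\frac12\sum_G\beta_k^2$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, with probability at least $1/24$,
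$$Z\ge\frac12\Big(\sum_G\beta_k^2\Big)^{1/2}\ge\frac1{2\sqrt N}\sum_G\beta_k\ge5R\sum_G\beta_k.$$
The groups are independent, so $\mathbb P(H_I)\ge24^{-1-|I|/N}$. Now (18), Jensen's inequality and $\sum_I|I|\le K$ give $M\,24^{-1-K/(MN)}\le2$, that is,
$$K\ge MN\,\frac{\log(M/48)}{\log24}.$$
Since $M\ge c\,\varepsilon^{2-s}$ and $N\ge c\,\varepsilon^{-2}$, this proves (12).

**Step 5:** We return to the original process. In case a), the weaker hypothesis $\mathbb Ev_K\le\varepsilon$ suffices in (12). Indeed, $v_K\ge(1-\mu\sum_{l=k}^{K-1}\gamma_l)v_k$ and $v_0=1$. Hence there is a window as in (13), and $\mathbb Ev_k\le2\varepsilon$ on it. Only these two facts were needed for (15) and (16). By Lemma 4,
$$\sum_{k=k_0}^{K-1}\omega_k\,\mathbb E(|u_k|-v_k)\le12\varepsilon,\qquad\Omega\ge1.$$
So some $k<K$ has $\mathbb E\|X_k\|\le\mathbb E(|u_k|+v_k)\le16\varepsilon$, and (12) applies at time $k$.

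Finally, take $\varepsilon=c_1\Lambda_K^{1/s}$ with $c_1\le1$. Then $\log(1/\varepsilon)\ge\log(K+3)/(2s)$, so the conclusion of (12) is false if $c_1$ is a sufficiently small absolute constant. This proves both displayed bounds. The last claim in a) follows because $\Lambda_k$ decreases and $\Pi$ preserves a positive second coordinate. ∎

*Remark.* If $\gamma_k+\omega_k<1$ for all $k$, then Step 1 is not needed, and (12) extends to mini-batches. Let the constraint term be averaged over a predetermined number $n_k$ of independent draws. The proof of Lemma 4 uses only the means of $\hat u$ and $\hat v$, which are unchanged. In Step 4, each draw enters with weight $\beta_k/n_k$. The lower bound in (12) then holds for the total number of draws.

For feedback rules, we use a potential that grows by at most a constant per step in expectation (Appendix 4).

**Lemma 5.** *Let $h(u):=\min(u^2,1)$ and $\Psi(x):=v^{-4}(105-h(u))$. There is an absolute constant $C$ such that one step of (2) on (4) satisfies $\mathbb E\Psi(\hat x)\le\Psi(x)+C$ for all $u\in\mathbb R$, $v>0$, $\gamma\in[0,1/2]$ and $\delta>0$.*

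*Proof of Theorem 3.* Since $v_k\ge2^{-k}$, each $\Psi(X_k)$ is bounded. By Lemma 5, $\Psi(X_k)-Ck$ is a supermartingale, whatever the rule. Let $\tau$ be the first time with $v_k\le\varepsilon$. Optional stopping gives
$$104\,\varepsilon^{-4}\,\mathbb P(\tau\le K)\le\mathbb E\Psi(X_{\min(\tau,K)})\le104+CK.$$
Since $v_k\le\|X_k-x^\dagger\|$, the claim follows. ∎

## IV. Conclusions and Outlook

For smooth strongly convex problems with affine constraints, relaxed barrier SGD needs neither a feasible problem nor a positive limiting barrier parameter. Its optimal worst-case error rate is then $(\log k/k)^{1/4}$, among predetermined rules with step sizes at most $1/(2L)$. Under this step size bound, averaging, a final projection and feedback leave the exponent unchanged. Separating the barrier weight from the relaxation parameter improves the rate to $(\log k/k)^{1/3}$, and no admissible penalty improves the last iterate further.

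We have not decided whether feedback can remove the logarithm. The lower bounds do not cover momentum, adaptive sampling as in [7], or methods that store multipliers. The best dependence of the constant in Theorem 1 on $m$ and on the geometry of the constraints is also open.

## V. Appendices

### A. Appendix 1

We prove Lemma 1. Let $g=(g_1,\dots,g_m)$, and let $r$ be the unique element of least norm in the polyhedron $\{y:y\ge g(x)\text{ for some }x\}$. This polyhedron contains every vector $g(x)_+$, and $y\ge g(x)$ implies $\|g(x)_+\|\le\|y\|$. Hence
$$S=\{x:g(x)_+=r\}=\{x:g(x)\le r\}\ne\emptyset.$$
For real $a,b$ we have $(a_+-b_+)(a-b)\ge(a_+-b_+)^2$. Since $\nabla\phi(\Pi x)=0$, it follows that
$$\nabla\phi(x)^\top(x-\Pi x)\ge\frac1m\sum_j\big(g_j(x)_+-r_j\big)^2\ge\frac1m\sum_j\big(g_j(x)-r_j\big)_+^2.$$
By Hoffman's theorem [19], the distance to the solution set of a consistent linear system is at most a constant times the norm of the violation. The right side is therefore at least $cD(x)^2$. ∎

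### B. Appendix 2

We prove Lemma 2, following the construction in [14], [15]. Let $\mathcal P$ be the finite set of orthogonal projectors onto the subspaces $\{x:a_j^\top x=0,\ j\in J\}$, $J\subseteq\overline{1:m}$. It contains the identity. Put $l(P):=\dim\ker P$, and let $\sigma>0$ be a lower bound for all nonzero values of $\|Pa_j\|$. Define
$$t_0:=0,\qquad t_{l+1}:=t_l+\sigma^{-2}\alpha^2\big(2+\sqrt{t_l}\big)^2+1,$$
$$W(x):=\frac12\max_{P\in\mathcal P}\big(\|Px\|^2+t_{l(P)}\big).$$
The function $W$ is convex and even, and $0\le W(x)-\frac12\|x\|^2\le t_d/2$.

Let $P$ attain the maximum at $x$, let $l=l(P)$, and suppose that $a_j^\top x\ge-2\alpha$. Comparison with the identity gives $\|x-Px\|^2\le t_l$, so
$$a_j^\top Px\ge-\alpha\big(2+\sqrt{t_l}\big).$$
If $Pa_j\ne0$, then $P':=P-Pa_ja_j^\top P/\|Pa_j\|^2$ belongs to $\mathcal P$, and $l(P')=l+1$. Comparison with $P'$ gives
$$(a_j^\top Px)^2\ge\sigma^2(t_{l+1}-t_l)>\alpha^2\big(2+\sqrt{t_l}\big)^2.$$
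Hence $a_j^\top Px\ge0$, and this is also true if $Pa_j=0$. Since $Px$ is a subgradient of $W$ at $x$, we conclude that
$$W(x+ta_j)\ge W(x)\quad\text{whenever } t\ge0\text{ and }a_j^\top x\ge-2\alpha.\tag{19}$$

Let $\zeta$ be a random vector with a smooth even density supported in the unit ball. Define
$$V_\varepsilon(x):=\varepsilon^2\,\mathbb EW(x/\varepsilon+\zeta)=\frac12\,\mathbb E\max_{P\in\mathcal P}\big(\|P(x+\varepsilon\zeta)\|^2+\varepsilon^2t_{l(P)}\big).$$
The last expression is convex and even in $\varepsilon\in\mathbb R$, so it is nondecreasing for $\varepsilon>0$.

The difference $V_1(x)-\frac12\|x\|^2$ equals $\frac12\mathbb E\|\zeta\|^2$ plus the convolution of a bounded nonnegative function with the density. It is thus nonnegative and bounded, with bounded first and second derivatives. Scaling gives i).

If $a_j^\top x\ge-\varepsilon$, then $a_j^\top(x/\varepsilon+\zeta)\ge-2\alpha$, and (19) gives the first part of ii). The second part follows because $V_\varepsilon$ is even. ∎

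### C. Appendix 3

We prove Lemma 4. Put $\bar\Delta:=\mathbb E\Delta=(\kappa_3+\kappa_4)/4$. The bound $\bar\Delta\ge\omega(|u|-v)_+/4$ follows from $\psi_k(z)\ge z_+$. Admissibility also gives $\kappa_1-\kappa_2\le2\omega u_+$. By (11),
$$\mathbb E\hat u\ge(1-\gamma)u+\gamma-\frac\omega2u_+-\bar\Delta,\qquad\mathbb E\hat v\ge(1-\gamma)v+\bar\Delta.$$

If $u\le2v$, then $\mathbb Eq(\hat x)\ge7\,\mathbb E\hat v\ge(1-\gamma)q(x)$. If $u>2v$, then $\omega u/2\le4\bar\Delta$, so $\mathbb Eq(\hat x)\ge\mathbb E(\hat u+5\hat v)\ge(1-\gamma)q(x)$.

Next, $u_+\le u+|u|$ and $\omega|u|/2\le\omega v/2+2\bar\Delta$. Therefore
$$\mathbb E\hat u\ge\Big(1-\gamma-\frac\omega2\Big)u+\gamma-\frac\omega2v-3\bar\Delta.$$
Adding $3\,\mathbb E\hat v$ gives the estimate for $\ell$.

Finally, $\psi(z,\delta)\ge2\theta\delta+\theta^2z$ for $\theta\in[0,1]$. For $z<-\delta$, this is the inequality of arithmetic and geometric means. For $z\ge-\delta$, the difference of the two sides is at least $\delta(1-\theta)^2$. Applying this with $z=\pm u-v$ and using $\omega\delta=\gamma$ proves the last claim. ∎

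### D. Appendix 4

We prove Lemma 5. If $v>1/20$, then $\hat v>1/40$ and $\Psi(\hat x)\le105\cdot40^4$. So let $v\le1/20$, recall that $\omega=\gamma/\delta$, and put
$$\rho:=\min\big(1,\ \omega\psi(|u|-v,\delta)/v\big),\qquad w:=\frac v{v+\Delta}.$$
With probability at least $1/4$, we have $\Delta\ge\rho v$. Hence $\mathbb E(1-w)\ge\rho/8$. Moreover, $\hat v\ge(1-\mu\gamma)(v+\Delta)$ gives $(v/\hat v)^4\le w+5\mu\gamma$. Since $104\le105-h\le105$ and $525\mu\le1/16$, we obtain
$$\Xi:=v^4\big(\mathbb E\Psi(\hat x)-\Psi(x)\big)\le h(u)-\mathbb Eh(\hat u)-13\rho+\frac\gamma{16}.\tag{20}$$
We also have
$$\gamma\le\max(\rho,\,\omega v^2).\tag{21}$$
This is clear if $\delta\le v^2$. Otherwise $\psi(|u|-v,\delta)\ge\psi(-v,\delta)\ge\min(\delta,\delta^2/v)\ge\delta v$, so $\rho\ge\gamma$. It remains to show that $\Xi\le41v^4$.

*Case 1: $|u|\ge2v$.* If $\rho=1$, then $\Xi<0$ by (20). Otherwise,
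$$\rho\ge\frac{\omega|u|}{2v}\ge\omega\max(1,|u|).$$
Then $\gamma\le\rho$ by (21). Also $\kappa_1,\kappa_2\le\omega(1+|u|)+2\gamma\le4\rho$ and $\kappa_3,\kappa_4\le\rho v$. The function $h$ is $2$-Lipschitz, and $h((1-\gamma)u)\ge h(u)-2\gamma$. Hence $h(u)-h(\hat u)\le4\gamma+2\kappa_j\le12\rho$, and $\Xi\le0$.

In the remaining cases $|u|<2v\le1/10$. With $\beta:=\omega+2\gamma$, we then have $\kappa_1=\beta+\omega u$ and $\kappa_2=\beta-\omega u$. The values of $\hat u$ for $j=1$ and $j=2$ differ by $2\beta$.

*Case 2: $|u|<2v$ and $\beta\ge1/2$.* One of these two values has modulus at least $1/2$, so $\mathbb Eh(\hat u)\ge1/16$. Thus $\Xi\le\frac1{100}-\frac1{16}+\frac1{32}<0$.

*Case 3: $|u|<2v$ and $\beta<1/2$.* Now $\gamma<1/4$ and all $\kappa_j\le0.55$, so $|\hat u|\le1$. The increment $Z=\hat u-u$ satisfies $\mathbb EZ^2\ge\beta^2/2\ge\omega^2/2$. Since $|\kappa_1-\kappa_2|$ and $|\kappa_3-\kappa_4|$ are at most $2\omega|u|$, it also satisfies $|\mathbb EZ|\le1.1\gamma+\omega|u|$. Therefore
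$$h(u)-\mathbb Eh(\hat u)=-2u\,\mathbb EZ-\mathbb EZ^2\le\frac\gamma4+8\omega v^2-\frac{\omega^2}2.$$
With (20) and (21), this gives $\Xi\le9\omega v^2-\omega^2/2\le41v^4$. ∎

### E. Appendix 5

We verify the comparison made after Theorem 1. Suppose that (1) is feasible, so $r=0$, and translate so that $x^\dagger=0$. Run (2) with $\gamma_k=1/(\mu(k+3))$ and $\delta_k=4\alpha^2\gamma_k$, so that $\omega=1/(4\alpha^2)$.

We have $a_j^\top x\ge g_j(x)$, and (10) gives
$$-\nabla f(x)^\top x\le-\mu\|x\|^2+\sum_j\lambda_jg_j(x)_+.$$
Moreover, $z\psi(z,\delta)\ge z_+^2-\delta^2$ and $\psi(z,\delta)^2\le2z_+^2+8\delta^2$. Expanding the square at $x=X_k$ yields
$$\mathbb E_k\|X_{k+1}\|^2\le(1-2\mu\gamma_k+C\gamma_k^2)\|x\|^2+\sum_j\Big(2\gamma_k\lambda_jg_j(x)_+-\frac\omega mg_j(x)_+^2\Big)+C\gamma_k^2.$$
The sum is at most $C\gamma_k^2$, and induction gives $\mathbb E\|X_k\|^2=O(1/k)$. ∎
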